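# Matrix-Valued Correction Attains the Square Root of the Condition Number: Tight Rates for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao (2026) showed that matrix-valued augmentation and optimism act on a primal–dual iteration through one correction matrix, and chose that matrix to make the augmented Hessian positive definite. We determine how fast this iteration can be made. Let $\kappa$ be the condition number of the constraint Jacobian, and let $\chi$ bound the ratio of the Hessian norm to the smallest tangent curvature. The best convexifying corrections have worst-case inverse spectral gap $\Theta(\chi^2+\chi\kappa)$. Without convexification, we construct symmetric corrections that achieve $O(\min\{\chi\kappa,\chi^{3/2}\kappa^{1/2}\})$ at every regular KKT point satisfying second-order sufficiency, with a dimension-free finite-time bound. We prove a matching lower bound when the correction may depend on the whole problem and the step sizes depend on the Jacobian and the curvature bounds. If the steps may also be tuned to the exact Hessian, the optimal exponent of $\kappa$ lies between $\sqrt6-2\approx0.449$ and $1/2$.

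## 1 Introduction

Consider minimizing $f(x)$ subject to $h(x)=0$, where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are $C^2$. Gradient descent–ascent on the Lagrangian can be stabilized by a quadratic penalty [3] or by an optimistic multiplier update. Ramirez and Lacoste-Julien [2] showed that the two coincide for scalar coefficients, and Zhao [1] extended this to matrices. After a shift of the multiplier, every hybrid whose augmented and optimistic matrices sum to $M$ becomes

$$
\mu_{t+1}=\mu_t+\eta_{\rm d}h(x_t),\qquad
x_{t+1}=x_t-\eta_x\big[\nabla f(x_t)+J_h(x_t)^\top(\mu_{t+1}+Mh(x_t))\big].
\tag{1}
$$

The attainable rate therefore depends only on $M$ and two scalar steps.

Let $H$ be the Hessian of the Lagrangian and $B$ the constraint Jacobian at a KKT point. The design problem of [1] requires $H+B^\top MB\succ0$ and bounds the product $\eta_x\eta_{\rm d}\|B\|^2$. Its experiments degrade as $\kappa=\operatorname{cond}(B)$ grows. How much of this dependence is unavoidable for (1)?

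A natural guess is that the best dependence is linear in $\kappa$, as it is for accelerated black-box methods [4, 5]. We show that the guess is correct under either restriction of [1]. When both are removed, the dependence drops to $\sqrt\kappa$. The table gives the best worst-case inverse spectral gap $\Gamma$, for $\chi\ge2$.

| Symmetric corrections allowed | Best worst-case $\Gamma$ | Result |
|---|---|---|
| Those with $H+B^\top MB\succ0$ | $\Theta(\chi^2+\chi\kappa)$ | Theorem 5 |
| All, with $\eta_x\eta_{\rm d}\lVert B\rVert^2$ bounded | $\Theta(\chi\kappa)$ | Theorem 5 |
| All | $\Theta(\min\{\chi\kappa,\ \chi^{3/2}\kappa^{1/2}\})$ | Theorems 1 and 2 |

Here $M$ may depend on $H$ and $B$, while the steps depend on $B$ and the curvature bounds. The closed-form rule of [1] has this form, because its cancellation step removes $H$ from its step-size formulas. With the residual metric used in its experiments, that rule has $\Gamma\ge\kappa^2/2$.

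**Contributions.**

- We construct symmetric corrections with $\sqrt\kappa$ dependence for arbitrary $B$ and possibly indefinite $H$.
- We prove a lower bound that matches in both $\chi$ and $\kappa$, up to absolute constants.
- We show that nonsymmetric optimism cannot improve the exponent $1/2$. For symmetric corrections, Hessian-dependent steps cannot bring it below $\sqrt6-2$.
- We find the optimal worst-case rate under the restrictions of [1] and give a closed-form correction that attains it.

**Notation.** Norms are Euclidean or spectral. The matrix $B\in\mathbb R^{m\times n}$ has full row rank. Dependent rows are covered in the linearized model by restricting the multiplier to the range of $B$. The singular values of $B$ are $\sigma_1\ge\dots\ge\sigma_m$, their geometric mean is $\bar\sigma$, and $\kappa=\sigma_1/\sigma_m$. For $0<\gamma\le L$, put $\chi=L/\gamma$ and

$$
\mathcal H_B=\{H=H^\top:\ \|H\|\le L,\ \ z^\top Hz\ge\gamma\|z\|^2\ \text{for all }z\in\ker B\}.
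$$

Our rates are expressed through

$$
\Phi(B)=\min\Big\{\chi\frac{\bar\sigma}{\sigma_m},\ \chi^2\frac{\sigma_1}{\bar\sigma}\Big\},
\qquad
\Psi=\min\{\chi\kappa,\ \chi^{3/2}\kappa^{1/2}\}.
$$

Since $\bar\sigma\le\sigma_1$ and the smaller of two numbers is at most their geometric mean, $\Phi(B)\le\Psi$.

## 2 Indefinite Corrections Can Outperform Convexifying Ones

**Local model.** Let $\tau=\sqrt{\eta_{\rm d}/\eta_x}$. In the variables $(x-x^\star,(\mu-\mu^\star)/\tau)$, the Jacobian of (1) at the KKT point is

$$
J=I-\eta_x\mathcal A,\qquad
\mathcal A=\begin{bmatrix}A&\tau B^\top\\-\tau B&0\end{bmatrix},\qquad
A=H+B^\top(M+\eta_{\rm d}I)B .
$$

Define $\Gamma=1/(1-\rho(J))$ if the spectral radius satisfies $\rho(J)<1$, and $\Gamma=\infty$ otherwise. In the first case we call the iteration *stable*. It then converges locally at every linear rate larger than $\rho(J)$, by Ostrowski's theorem [7, §10.1]. Our lower bounds use quadratic programs, for which the linearization is exact.

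Choose orthonormal bases of $\operatorname{range}B^\top$, of $\ker B$, and of $\mathbb R^m$. In these bases,

$$
\tau B=\begin{bmatrix}R&0\end{bmatrix},\qquad
H=\begin{bmatrix}H_{11}&G^\top\\G&D\end{bmatrix},\qquad
A=\begin{bmatrix}S&G^\top\\G&D\end{bmatrix},
$$

where $R$ is invertible, $\|G\|\le L$, and $\gamma I\preceq D\preceq LI$. Write $K=R^\top R$ and $\bar s=\tau\bar\sigma$. The correction changes only $S$, and any $S$ is realized by

$$
M=\tau^2R^{-\top}(S-H_{11})R^{-1}-\eta_{\rm d}I.
\tag{2}
$$

The matrix $M$ is symmetric exactly when $S$ is.

**An example.** The motivating problem of [1] has $H=-I$ and $B=\operatorname{diag}(\kappa,1)$ with $\kappa=1000$. The convexifying correction used there gives a gap of about $2\cdot10^{-3}$. Take instead $\eta_x=1$, $\eta_{\rm d}=1/\kappa$, and

$$
S=\frac1{\kappa+1}\begin{bmatrix}4\kappa&(\kappa-1)^2/\sqrt\kappa\\(\kappa-1)^2/\sqrt\kappa&4\end{bmatrix}.
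$$

Then $K=\operatorname{diag}(\kappa,1/\kappa)$ and

$$
\det(\lambda I-\mathcal A)=\det(\lambda^2I-\lambda S+K)=(\lambda-1)^4 .
$$

So $J^4=0$, although $H+B^\top MB$ has a negative eigenvalue.

Merging eigenvalues by coupling fast and slow modes is familiar from optimal damping [6]. This example is special because $\ker B=\{0\}$, so the correction controls all of $A$. When there are tangent directions, no correction can change $G$ or $D$. The next two sections determine how much of the gain survives.

## 3 Triangular Correction Design

We first choose bases in which $R$ is triangular with a nearly constant diagonal. We then choose a symmetric $S$ for which $\mathcal A$ inherits this structure. Let $k=\max\{1,\lceil\log_2\kappa\rceil\}$.

**Lemma 1 (Balanced triangular form).** *The bases can be chosen so that $R$ is block upper triangular with at most $2k$ diagonal blocks, each a diagonal matrix with entries in $[\bar s/2,2\bar s]$.*

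*Proof.* We use the geometric mean decomposition [8, 9]: if a real $d\times d$ matrix $W$ has $|\det W|=g^d$ with $g>0$, then there are real orthogonal $U,V$ such that $U^\top WV$ is upper triangular with all diagonal entries equal to $g$. If $m<2k$, apply this to $R$.

Otherwise, split $\{1,\dots,m\}$ into residue classes modulo $\lfloor m/k\rfloor$. Each class has between $k$ and $2k$ members. The numbers $u_i=\log_2(\sigma_i/\bar\sigma)$ are nonincreasing, sum to zero, and satisfy $u_1-u_m\le k$.

Up to sign, the difference of two class sums is an alternating sum of a nonincreasing subsequence. It lies in $[0,u_1-u_m]$ if the number of terms is even, and in $[u_m,u_1]$ if it is odd. Thus class sums differ by at most $k$. They have mean zero, so each has absolute value at most $k$. The geometric mean of each class is therefore within a factor $2$ of $\bar\sigma$.

Start from the singular value decomposition of $R$ and apply the geometric mean decomposition to each class. Let block $i$ consist of the $i$-th coordinate of every class that has one. ∎

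**Lemma 2 (Triangularization by a symmetric correction).** *Suppose $Z\in\mathbb R^{(n-m)\times m}$ and $C,X\in\mathbb R^{m\times m}$ satisfy*

$$
C^\top C=I+Z^\top Z,\qquad X=C^{-1}R,\qquad ZX=G+DZ.
\tag{3}
$$

*Set*

$$
S=X+X^\top+Z^\top DZ,\qquad T=RC^{-1},\qquad E=I+ZZ^\top .
\tag{4}
$$

*Then $\mathcal A$ is orthogonally similar to a block upper triangular matrix with diagonal blocks $T$, $E^{1/2}DE^{1/2}$, and $T^\top$.*

*Proof.* Substituting $G=ZX-DZ$ gives

$$
S+G^\top Z=X+X^\top(I+Z^\top Z)=X+R^\top C .
$$

The columns of

$$
Q=\begin{bmatrix}I\\Z\end{bmatrix}C^{-1},\qquad
Q_\perp=\begin{bmatrix}-Z^\top\\I\end{bmatrix}E^{-1/2}
$$

together form an orthonormal basis of $\mathbb R^n$. The preceding identity and (3) give $AQ=QT+\tau B^\top$ and $\tau BQ=T$. Define

$$
U_1=\frac1{\sqrt2}\begin{bmatrix}Q\\-I\end{bmatrix},\qquad
U_2=\begin{bmatrix}Q_\perp\\0\end{bmatrix},\qquad
U_3=\frac1{\sqrt2}\begin{bmatrix}Q\\I\end{bmatrix}.
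$$

Then $[U_1\ U_2\ U_3]$ is orthogonal, $\mathcal AU_1=U_1T$, and $\mathcal A^\top U_3=U_3T$. This gives the triangular form, with middle block $Q_\perp^\top AQ_\perp$. Substituting for $S$ and $G$ once more,

$$
ZSZ^\top-GZ^\top-ZG^\top+D=(I+ZZ^\top)D(I+ZZ^\top).
$$

Hence the middle block is $E^{1/2}DE^{1/2}$. ∎

It remains to solve (3) with a bound on $Z$. Use the bases of Lemma 1. Let $C(Z)$ be the block upper triangular Cholesky factor of $I+Z^\top Z$ whose diagonal blocks are symmetric positive definite. It is continuous in $Z$ and satisfies

$$
\|C^{-1}\|\le1,\qquad \|ZC^{-1}\|\le1,\qquad \|C\|^2=1+\|Z\|^2 .
$$

In particular, $I\preceq C_{ii}\preceq\|C\|I$.

The matrix $T$ is then block upper triangular, and $T_{ii}$ is similar to $R_{ii}^{1/2}C_{ii}^{-1}R_{ii}^{1/2}$. The middle block in Lemma 2 is similar to $D^{1/2}ED^{1/2}$. Consequently, any solution of (3) with $C=C(Z)$ gives

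$$
\operatorname{spec}\mathcal A\subset
\Big[\frac{\bar s}{2\|C\|},\,2\bar s\Big]\ \cup\ \big[\gamma,\ L+\|D^{1/2}Z\|^2\big].
\tag{5}
$$

We solve (3) for two choices of $\tau$.

**Large dual-to-primal ratio.** Take $\tau=3L/\sigma_m$, so that $\|R^{-1}\|=1/(3L)$ and $\bar s\ge3L$. The continuous map

$$
Z\mapsto(G+DZ)R^{-1}C(Z)
$$

sends the ball $\|Z\|\le1$ into itself, since $2L\sqrt2/(3L)<1$. Brouwer's theorem gives a fixed point, which solves (3). By (5), $\operatorname{spec}\mathcal A\subset[\gamma,2\bar s]$. With $\eta_x=1/(2\bar s)$,

$$
\operatorname{spec}J\subset\Big[0,\ 1-\frac{\sigma_m}{6\chi\bar\sigma}\Big].
$$

**Small dual-to-primal ratio.** Take $\tau=L/\sigma_1$, so that $\|R\|=L$. Because $\|ZC(Z)^{-1}\|\le1$, the continuous map

$$
Z\mapsto D^{-1}\big(ZC(Z)^{-1}R-G\big)
$$

takes all its values in the ball $\|Z\|\le2\chi$. A fixed point again exists and solves (3). It satisfies $\|DZ\|\le2L$, so $\|D^{1/2}Z\|^2\le4L\chi$. Also $\|C\|\le\sqrt5\,\chi$. By (5), $\operatorname{spec}\mathcal A\subset[\gamma\bar\sigma/(2\sqrt5\,\sigma_1),\,5L\chi]$. With $\eta_x=1/(5L\chi)$,

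$$
\operatorname{spec}J\subset\Big[0,\ 1-\frac{\bar\sigma}{10\sqrt5\,\chi^2\sigma_1}\Big].
$$

The design uses the choice corresponding to the smaller term of $\Phi(B)$, sets $\eta_{\rm d}=\tau^2\eta_x$, and defines $M$ by (4) and (2).

**Theorem 1 (Square-root design).** *For every $B$ there are steps $\eta_x,\eta_{\rm d}$, depending only on $B,\gamma,L$, with the following property. For every $H\in\mathcal H_B$ there is a symmetric $M$ such that*

$$
\Gamma\le24\,\Phi(B)\le24\,\Psi .
$$

*Moreover, $\|M\|\le10L\chi/\sigma_m^2$, and for all $t\ge0$,*

$$
\|J^t\|\le2\big(576\,\kappa\,\Phi(B)\big)^{4k}\Big(1-\frac1{48\,\Phi(B)}\Big)^t .
$$

The bound on $\Gamma$ was proved above. The other two bounds are proved in Appendix B. In every dimension, the linearized error therefore falls by a factor $\varepsilon$ within

$$
O\big(\Psi\,[\log(2\kappa)\log(2\chi\kappa)+\log(1/\varepsilon)]\big)
$$

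iterations.

## 4 A Matching Lower Bound

Multiplying $H,M,\eta_{\rm d}$ by a constant and dividing $\eta_x$ by it leaves $J$ unchanged. In all lower bounds we therefore take $\gamma=1$ and $L=\chi\ge2$.

**Problem class.** Let $m=p+q$ with $p,q\ge1$, and put $\theta=q/m$. For $y,z\in\mathbb R^m$ and $z_0\in\mathbb R$, consider

$$
\min\ \ \ell\,y^\top z+\tfrac12\|z\|^2+\tfrac12z_0^2
\qquad\text{s.t.}\qquad
\operatorname{diag}(\kappa I_p,I_q)\,y=0 .
\tag{6}
$$

Its Hessian $H_\ell$ has norm $(1+\sqrt{1+4\ell^2})/2$. So $H_\ell\in\mathcal H_B$ for $\ell\in\{0,\sqrt2,\chi/2\}$. With $a=\tau\kappa$ and $b=\tau$,

$$
K=\operatorname{diag}(a^2I_p,b^2I_q),\qquad
\bar s=a\kappa^{-\theta}=b\kappa^{1-\theta},\qquad
\Phi(B)=\min\{\chi\kappa^{1-\theta},\chi^2\kappa^\theta\}.
$$

Block subscripts $1,2$ now refer to the split $m=p+q$.

The coordinate $z_0$ gives $\mathcal A$ the eigenvalue $1$. Taking Schur complements shows that its other eigenvalues $\lambda_1,\dots,\lambda_{3m}$ are the roots of

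$$
P(\lambda)=\det\big[(\lambda-1)(\lambda^2I-\lambda S+K)-\ell^2\lambda I\big]
=\det\big[-\lambda(\lambda-1)F(\lambda)\big],
$$

where

$$
F(\lambda)=S-\lambda I-\frac K\lambda+\frac{\ell^2}{\lambda-1}I .
$$

Let $\Lambda=2/\eta_x$, and let $\lambda_*\le1$ be the smallest modulus of an eigenvalue of $\mathcal A$. If the iteration is stable, every eigenvalue has positive real part and modulus below $\Lambda$. Also $\rho(J)\ge1-\eta_x\lambda_*$. Hence

$$
\Lambda>1,\qquad \Gamma\ge\frac{\Lambda}{2\lambda_*}\ge\frac\Lambda2 .
\tag{7}
$$

For $\ell=0$, the $2m$ roots of $\det(\lambda^2I-\lambda S+K)$ have product $\bar s^{2m}$. It follows that

$$
\text{if some real }M\text{ stabilizes }H_0,\ \text{then }\Lambda>\bar s .
\tag{8}
$$

**Lemma 3 (Consequences of stability).** *Let $\ell\ge1$, let $S$ be symmetric, and suppose the iteration is stable.*

*(a) For every $w\ge\Lambda$, we have $-(wI+K/w)\prec S\prec wI+K/w$.*

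*(b) If $b\le\ell/5$, then $\Lambda\ge\ell^2/5$.*

*(c) If $w>1$ and $F(w)$ has $j$ negative eigenvalues, then $P$ has at least $j$ roots in $(1,w)$, counted with multiplicity.*

*(d) $\lambda_*\le2\bar s/\ell$.*

*Proof.* The symmetric matrix $F(\lambda)$ is nonsingular on $(-\infty,0)$ and on $[\Lambda,\infty)$. Its behavior at infinity shows that it is positive definite on the first interval and negative definite on the second. Evaluating at $\pm w$ gives (a).

For (b), the inequality $F(-1)\succ0$ gives $S_{22}\succ(\ell^2/2-1-b^2)I$, while (a) gives $S_{22}\prec(\Lambda+b^2)I$. Thus $2\Lambda>\Lambda+1>\ell^2/2-2b^2\ge2\ell^2/5$.

For (c), note that $F\succ0$ immediately to the right of $1$. Each of its $j$ lowest eigenvalues must therefore vanish somewhere in $(1,w)$. A point where $\dim\ker F=d$ is a zero of $\det F$ of order at least $d$.

For (d), we have

$$
\prod_{i=1}^{3m}\Big|1-\frac1{\lambda_i}\Big|=\frac{|P(1)|}{|P(0)|}=\Big(\frac\ell{\bar s}\Big)^{2m}.
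$$

By (c) with $w=\Lambda$, at least $m$ factors are below $1$. One of the remaining $2m$ factors is then at least $\ell/\bar s$. So $\ell/\bar s\le1+1/\lambda_*\le2/\lambda_*$. ∎

Part (d) still allows the strongly scaled constraints to speed up the weakly scaled ones, as in Section 2. The next lemma rules this out when $b$ is small, unless the primal step is also small.

**Lemma 4 (A persistent slow mode).** *Under the assumptions of Lemma 3, suppose $b\le\ell/40$ and $\Lambda\le a\ell/40$. Then $\lambda_*\le2b/\ell$.*

*Proof.* Put $r=2b/\ell\le1/20$, and suppose $P$ has no root in $|\lambda|\le r$.

**Step 1: bounds on $S$.** The hypotheses, Lemma 3(b), and $\Lambda>1$ give

$$
a\ge8\ell,\qquad a^2\ge320\Lambda,\qquad b^2\le\Lambda^2/320 .
$$

Lemma 3(a) says that $\|W^{-1/2}SW^{-1/2}\|\le1$ for $W=\Lambda I+K/\Lambda$. Therefore

$$
\|S_{11}\|\le\tfrac{321}{320}a^2,\qquad
\|S_{12}\|^2\le(\Lambda^2+a^2)\Big(1+\frac{b^2}{\Lambda^2}\Big)\le\tfrac{321}{320}a^2\Big(1+\frac{\ell^2}{1600}\Big).
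$$

On the circle $|\lambda|=r$, it follows that

$$
\|\lambda F_{11}(\lambda)+a^2I\|\le r\|S_{11}\|+r^2+\frac{r\ell^2}{1-r}\le\frac{a^2}{10}.
\tag{9}
$$

**Step 2: a scalar analytic function.** Let $e$ be the last coordinate vector of $\mathbb R^m$, and define

$$
\psi(\lambda)=e^\top F(\lambda)^{-1}e=\lambda\,e^\top\big(\lambda F(\lambda)\big)^{-1}e .
$$

The matrix $\lambda F(\lambda)$ is analytic and invertible on the closed disk, and equals $-K$ at $0$. So $\psi$ is analytic there, has real Taylor coefficients, and satisfies $\psi'(0)=-1/b^2$.

**Step 3: its sign on the circle.** For $|\lambda|=r$, let $v=F(\lambda)^{-1}e$. The first block of $Fv=e$ reads $F_{11}v_1=-S_{12}v_2$. By (9), $\frac9{10}a^2\|v_1\|\le r\|S_{12}\|\|v_2\|$. Using $\ell\ge1$,

$$
\frac{v^*Kv}{r^2}
\le\Big[\frac54\Big(1+\frac{\ell^2}{1600}\Big)+\frac{\ell^2}4\Big]\|v_2\|^2
\le\Big(1+\frac35\ell^2\Big)\|v\|^2 .
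$$

Since $\psi=(Fv)^*v=\overline{v^*Fv}$ and $S$ is real symmetric,

$$
\operatorname{Im}\psi(\lambda)=(\operatorname{Im}\lambda)
\Big[\Big(1+\frac{\ell^2}{|\lambda-1|^2}\Big)\|v\|^2-\frac{v^*Kv}{r^2}\Big].
$$

The bracket is nonnegative, because $|\lambda-1|^{-2}\ge(20/21)^2>3/5$. Consequently

$$
\pi r\,\psi'(0)=\int_0^{2\pi}\operatorname{Im}\psi(re^{i\varphi})\sin\varphi\,d\varphi\ge0,
$$

which contradicts Step 2. ∎

**Proposition 1 (Rate on the coupled problem).** *For $H_\ell$ with $\ell\ge1$, all steps and all symmetric $M$ satisfy*

$$
\Gamma\ge\frac1{160}\min\big\{\ell^2\kappa^\theta,\ \Lambda\max\{1,\ell/b\}\big\}.
$$

*Proof.* We may assume stability and use (7). If $\Lambda>a\ell/40$, Lemma 3(d) gives $\Gamma\ge\Lambda\ell/(4\bar s)\ge\ell^2\kappa^\theta/160$. If $b>\ell/40$, the bound $\Gamma\ge\Lambda/2$ suffices. In the remaining case, Lemma 4 gives $\Gamma\ge\Lambda\ell/(4b)$. ∎

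**Theorem 2 (Matching lower bound).** *Let $\chi\ge2$ and $\kappa\ge1$. There is a $B$ with condition number $\kappa$ and $O(\log 2\kappa)$ rows and columns that has the following property. For all $\eta_x,\eta_{\rm d}>0$, there is an $H\in\mathcal H_B$ on which every symmetric $M$ has*

$$
\Gamma\ge\Psi/1280 .
$$

*Proof.* Use (6). If no symmetric $M$ stabilizes $H_0$ with the given steps, take $H=H_0$. Otherwise $\Lambda>b\kappa^{1-\theta}$ by (8), and we take $H=H_{\chi/2}$. Proposition 1 then gives

$$
\Gamma\ge\frac1{640}\min\{\chi^2\kappa^\theta,\ \chi\kappa^{1-\theta}\}=\frac{\Phi(B)}{640}.
$$

Let $\theta^*=0$ if $\kappa\le\chi$, and otherwise define $\theta^*$ by $\kappa^{\theta^*}=\sqrt{\kappa/\chi}$. At $\theta=\theta^*$ the minimum equals $\Psi$. Take $m=\max\{2,\lceil\log_2\kappa\rceil\}$ and choose $q\in\{1,\dots,m-1\}$ with $|\theta-\theta^*|\le1/m$. This changes each term by a factor of at most $\kappa^{1/m}\le2$. ∎

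**Corollary 1 (Minimax rate).** *For $\chi\ge2$, with the first supremum taken over all dimensions,*

$$
\frac\Psi{1280}\ \le\ \sup_{\operatorname{cond}(B)=\kappa}\ \inf_{\eta_x,\eta_{\rm d}}\ \sup_{H\in\mathcal H_B}\ \inf_{M=M^\top}\Gamma\ \le\ 24\,\Psi .
$$

**Larger design classes.** One may also tune the steps to the exact Hessian, or use the optimistic channel to realize a nonsymmetric $M$. The next two results are proved in Appendices C and D.

**Theorem 3 (Hessian-dependent steps).** *There is an absolute constant $c>0$ with the following property. For $\chi\ge2$ and $\kappa\ge20$, there are $B$ with condition number $\kappa$ and $H\in\mathcal H_B$ such that all steps and all symmetric $M$ have*

$$
\Gamma\ge c\,\max\big\{\min\{\chi\kappa,\chi^2\},\ \kappa^{\sqrt6-2}\big\}.
$$

This still matches Theorem 1 when $\kappa\le\chi$. For fixed $\chi$ and large $\kappa$, it leaves a gap between the exponents $\sqrt6-2$ and $1/2$.

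**Theorem 4 (Nonsymmetric corrections).** *Take $p=q=1$ in (6). For all steps, one of the Hessians $H_0,H_{\sqrt2}$ has $\Gamma\ge\sqrt\kappa/64$ for every real matrix $M$.*

## 5 Convexifying and Step-Size-Limited Designs

Write $A_M=H+B^\top MB$. The closed-form rule of [1] assumes $\ker B=\{0\}$, and with the identity residual metric it gives $A_M=\alpha B^\top B$. Then $J$ splits into $2\times2$ blocks with determinants $1-\eta_x\alpha\sigma_i^2$. Stability forces $\eta_x\alpha\sigma_1^2<2$. Hence $\rho(J)\ge\rho(J)^2\ge1-2/\kappa^2$, and $\Gamma\ge\kappa^2/2$ for all steps.

The same restrictions permit linear dependence on $\kappa$, and either one alone prevents anything better.

**Theorem 5 (Cost of the design restrictions).** *Let $\chi\ge2$.*

*(a) Under the restriction $\eta_x\eta_{\rm d}\|B\|^2\le c_p$, for a fixed $c_p>0$, the minimax value in Corollary 1 is $\Theta(\chi\kappa)$.*

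*(b) Under the restriction $A_M\succ0$, it is $\Theta(\chi^2+\chi\kappa)$. For any fixed $0<c_0\le1$, this order is attained by*

$$
M=B^{\dagger\top}(3L\chi I-H)B^\dagger,\qquad
\eta_x=\frac{c_0}{4L(\chi+\kappa)},\qquad
\eta_{\rm d}=\frac{L^2}{\sigma_m^2}\,\eta_x ,
\tag{10}
$$

*where $B^\dagger$ is the pseudoinverse. Both lower bounds hold even for Hessian-dependent steps.*

The proof is in Appendix E. Design (10) has $\eta_x\|A_M\|\le c_0$ and $\eta_x\eta_{\rm d}\|B\|^2\le c_0^2$. For small $c_0$, its purely augmented realization therefore meets all three step-size restrictions (S1)–(S3) of [1].

## 6 Conclusion

The optimal worst-case inverse gap of symmetric matrix-valued correction is $\Theta(\min\{\chi\kappa,\chi^{3/2}\kappa^{1/2}\})$ when the steps are set from the Jacobian and the curvature bounds. For $\kappa\gg\chi$, attaining it requires giving up both convexification and the primal–dual product restriction.

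These results describe the local limits of iteration (1). Our correction is generally dense and uses exact knowledge of $H$ and $B$. We do not bound the cost of computing it or its sensitivity to errors. Rescaling the constraints by $(BB^\top)^{-1/2}$ would remove $\kappa$ altogether, but this amounts to a matrix dual step and lies outside (1). The exact exponent for Hessian-dependent steps remains open, as does the dependence on $\chi$ for nonsymmetric corrections.

## A Additional Related Work

**Matrix penalties and multiplier feedback.** Weighted augmentation is used for saddle-point systems [10] and semidefinite programs [11]. Scalar proportional feedback on the multiplier is identified with augmentation in [2, 12]. The closest work is [1], which poses the correction design problem and optimizes a surrogate margin. We know of no earlier minimax rate over matrix corrections.

**Complexity bounds.** For strongly convex objectives with condition number $\chi$, black-box methods need $\Theta(\sqrt\chi\,\kappa\log(1/\varepsilon))$ products with $B$ and $B^\top$ [4]. Linear dependence on $\kappa$ also holds for convex and nonconvex classes [5]. Theorem 1 is consistent with these bounds, since multiplication by our $M$ is not an operation of their oracle models. The tight local analysis of descent–ascent in [13] assumes strong concavity in the dual variable, which Lagrangians lack.

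**Optimal damping and indefinite inner products.** When $\ker B=\{0\}$, choosing $S$ amounts to choosing the damping matrix of a system of oscillators. The determinant bound behind (8), and the idea of making eigenvalues coalesce, belong to the literature on that problem and on spectral abscissa minimization [6, 14]. Lemma 1 is a blocked form of the decomposition in [8, 9]. The matrix $\mathcal A$ is self-adjoint in an indefinite inner product [15], and the range of $U_1$ in Lemma 2 is a neutral invariant subspace in the sense of [16]. The integral in Lemma 4 is the classical coefficient argument for typically real functions.

## B Proof of the Norm and Finite-Time Bounds

**Size of the correction.** Since $R^{-\top}XR^{-1}=R^{-\top}C^{-1}$, equations (2) and (4) give

$$
\|M\|\le\frac{2\tau}{\sigma_m}+\frac{\|D^{1/2}Z\|^2+L}{\sigma_m^2}+\eta_x\tau^2 .
$$

This is at most $(6+2+\frac32)L/\sigma_m^2$ for the large ratio, and at most $(2+5\chi+\frac15)L/\sigma_m^2$ for the small ratio. Both are at most $10L\chi/\sigma_m^2$.

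**Finite-time bound.** We have $\|\mathcal A\|\le3\|R\|+\|D^{1/2}Z\|^2+2L$. For the large ratio, this is at most $12L\kappa$, and $\eta_x\le1/(6L)$. For the small ratio, it is at most $9L\chi$, and $\eta_x=1/(5L\chi)$. In both cases $\|J\|\le3\kappa$.

Let $\delta=1/(24\Phi(B))$ and $\Delta=\operatorname{diag}_i\big((R_{ii}/\bar s)^{1/2}\big)$. Apply the orthogonal similarity of Lemma 2, followed by the similarity $\operatorname{diag}(\Delta,I,\Delta^{-1})$, whose condition number is at most $2$. Then reverse the order of the blocks of $T^\top$.

The resulting matrix $J'$ is block upper triangular with at most $4k+1$ diagonal blocks, and $\|J'\|\le6\kappa$. Each diagonal block is symmetric with spectrum in $[0,1-\delta]$.

Put $\zeta=\delta/(24\kappa)$. Conjugating by $\operatorname{diag}(I,\zeta I,\zeta^2I,\dots)$ multiplies the $j$-th block superdiagonal by $\zeta^j$. Each block superdiagonal has norm at most $\|J'\|$, so the conjugated matrix has norm at most

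$$
1-\delta+6\kappa\sum_{j\ge1}\zeta^j\le1-\delta/2 .
$$

The combined similarity has condition number at most $2\zeta^{-4k}$. Thus $\|J^t\|\le2\zeta^{-4k}(1-\delta/2)^t$, which completes the proof of Theorem 1. ∎

Some transient growth is necessary. Suppose any design satisfies $\|J^t\|\le C_0(1-\delta_0)^t$ for all $t$. Then $\|I-J\|\le1+C_0$ and $\|(I-J)^{-1}\|\le C_0/\delta_0$. Testing $\mathcal A$ on purely dual vectors shows that $\operatorname{cond}(\mathcal A)\ge\kappa$. Hence $C_0(1+C_0)\ge\kappa\delta_0$.

## C Proof for Hessian-Dependent Steps

Use (6) with $\ell=\chi/2$, and assume stability. Put $\nu=2/(2+\theta)<1$. We first show that

$$
\Lambda\ge\bar s^{\,\nu}/20 .
\tag{11}
$$

If $a\le20\Lambda$, this follows from $\bar s\le a$ and $\Lambda>1$.

Suppose $a>20\Lambda$. Then $a>4\ell$. Indeed, otherwise $\kappa\ge20$ would give $b\le\ell/5$, and Lemma 3(b) would give $\Lambda\ge\ell/5\ge a/20$. Lemma 3(a) with $w=a$ now yields $S_{11}\prec2aI$, so

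$$
F_{11}(2)\prec\big(\ell^2-\tfrac12(a-2)^2\big)I\prec0 .
$$

By Lemma 3(c), at least $p$ roots of $P$ lie in $(1,2)$. Therefore

$$
\bar s^{\,2m}=|P(0)|\le2^p\Lambda^{3m-p}.
$$

Since $3m-p=(2+\theta)m$, we get $\bar s^2\le2\Lambda^{2+\theta}$. This proves (11).

It follows that $\Lambda\max\{1,\ell/b\}\ge(\bar s\ell/b)^\nu/20$. Proposition 1 gives, for an absolute constant $c'>0$,

$$
\Gamma\ge c'\min\big\{\chi^2\kappa^\theta,\ (\chi\kappa^{1-\theta})^{2/(2+\theta)}\big\}.
\tag{12}
$$

The minimum is continuous in $\theta$, and every rational $\theta\in(0,1)$ is available. At $\theta=0$ it equals $\min\{\chi^2,\chi\kappa\}$. At $\theta=\sqrt6-2$ we have $2(1-\theta)/(2+\theta)=\theta$, so it is at least $\kappa^{\sqrt6-2}$. Choosing $\theta$ close to the better of these two values proves Theorem 3. ∎

**Tuning can help on these instances.** Take $m=2$ and $\ell=1$. Apart from the decoupled coordinate $z_0$, we then have $G=D=I$. For large $s$, set

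$$
X=\begin{bmatrix}s&s^{5/2}\\0&s\end{bmatrix},\qquad
Z=(X-I)^{-1},\qquad C=(I+Z^\top Z)^{1/2},\qquad R=CX .
$$

These matrices solve (3), with $\|Z\|=\Theta(s^{1/2})$ and $\det Z=\Theta(s^{-2})$. Hence $\det R=\Theta(s^{5/2})$. The identity $R^\top R=X^\top X+(I+Z)^\top(I+Z)$ gives $\|R\|=\Theta(s^{5/2})$, so $\kappa=\Theta(s^{5/2})$.

Rotating $y$ and $z$ together, and the multiplier separately, puts the problem in the form (6). By Lemma 2, $\operatorname{spec}\mathcal A\subset[1,O(s)]$. A suitable primal step therefore gives $\Gamma=O(\kappa^{2/5})$, which matches (12) at $\theta=1/2$.

## D Proof for Nonsymmetric Corrections

If no real $M$ stabilizes $H_0$, there is nothing to prove. Otherwise $ab<\Lambda^2$ by (8). Take $\ell=\sqrt2$ and any stabilizing real $S$. For the six roots of $P$, define

$$
\Pi_+=\prod_i\max\{1,|\lambda_i|\},\qquad
\Pi_-=\prod_i\max\{1,|\lambda_i|^{-1}\}.
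$$

Then $\Pi_+/\Pi_-=|P(0)|=a^2b^2$.

**Step 1: bounding $\kappa$ by the roots.** At $\lambda=1$, the $2\times2$ matrix polynomial defining $P$ equals $-2I$ and has derivative $K-S-I$. Thus

$$
P(1)=4,\qquad P'(1)=-2(\operatorname{tr}K-\operatorname{tr}S-2).
$$

Also $\sum_i\lambda_i=\operatorname{tr}S+2$, so $\operatorname{tr}K=\sum_i\lambda_i-P'(1)/2$. Since $|P'(1)|\le6\cdot2^5\,\Pi_+$, we obtain $a^2\le102\,\Pi_+$. Therefore

$$
\kappa^2=\frac{a^4}{a^2b^2}\le102^2\,\Pi_+\Pi_- .
$$

**Step 2: at most four roots have modulus at most $1/10$.** Suppose $\lambda_1,\dots,\lambda_5$ do. From $P(1)=4$ we get $|1-\lambda_6|\ge4/1.1^5>2$. Then $\lambda_6$ is the only root outside the unit disk, so it is real. The other five roots are closed under conjugation, so $\prod_{i\le5}(1-\lambda_i)>0$. Hence $1-\lambda_6>2$, which contradicts stability. It follows that $\Pi_-\le100\lambda_*^{-4}$.

**Step 3: counting large roots.** If at most four roots have modulus above $1$, then $\Pi_+\Pi_-\le100(\Lambda/\lambda_*)^4$. Otherwise $\Pi_-\le1/\lambda_*$, and

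$$
\Pi_+\Pi_-=a^2b^2\,\Pi_-^2\le\Lambda^4/\lambda_*^2 .
$$

In both cases, Step 1 and (7) give $\kappa^2\le1020^2(2\Gamma)^4$. So $\Gamma\ge\sqrt\kappa/64$, proving Theorem 4. ∎

## E Proof for the Restricted Designs

**Lower bounds.** Use (6) with $\ell=\chi/2$, $p=1$, and $m=\max\{2,\lceil\log_2\kappa\rceil\}$. Then $\kappa^\theta\ge\kappa/2$. For any stable design, Lemma 3(d) and (7) give

$$
\Gamma\ge\frac{\Lambda\ell}{4\bar s}\ge\frac{\chi\kappa}{16}\cdot\frac\Lambda a,
\qquad\text{where}\qquad
\frac\Lambda a=\frac2{\sqrt{\eta_x\eta_{\rm d}}\,\|B\|}.
\tag{13}
$$

This proves the lower bound in (a).

The upper left block of $A_M$ is $S-2K/\Lambda$. If $A_M\succ0$, its Schur complement gives $S-2K/\Lambda\succ\ell^2I$. Together with Lemma 3(a), this yields $\ell^2+a^2/\Lambda<\Lambda$. Thus $\Lambda>\max\{a,\ell^2\}$. Equations (13) and (7) give $\Gamma\ge\max\{\chi\kappa/16,\chi^2/8\}$, which is the lower bound in (b).

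**Upper bound in (a).** Keep $\tau$ and $S$ from the large-ratio design, and reduce the primal step to $\eta_x=\min\{1/2,\sqrt{c_p}\}/(3L\kappa)$. Define $\eta_{\rm d}=\tau^2\eta_x$ and take $M$ from (2). The product restriction holds, and $\Gamma\le1/(\eta_x\gamma)=O(\chi\kappa)$.

**Upper bound in (b).** Under (10), the upper left block of $A_M$ is $3L\chi I$, and $L^2I\preceq K\preceq L^2\kappa^2I$. Since $G^\top(D-\frac\gamma2I)^{-1}G\preceq2L\chi I$ and $\|G\|\le L$,

$$
\tfrac\gamma2I\preceq A_M\preceq4L\chi I .
$$

The matrix $\mathcal A$ is invertible, because $R$ and $D$ are. Let $\lambda$ be an eigenvalue. Eliminating the multiplier gives a unit vector $x$ with

$$
(A-\lambda I-\tau^2B^\top B/\lambda)x=0 .
\tag{14}
$$

Hence $\lambda^2-(x^*Ax)\lambda+\tau^2\|Bx\|^2=0$.

If $\lambda$ is not real, the roots of this quadratic are $\lambda$ and $\bar\lambda$. Therefore

$$
|1-\eta_x\lambda|^2=1-\eta_x\,x^*A_Mx\le1-\eta_x\gamma/2 .
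$$

If $\lambda$ is real, the quadratic gives $0<\lambda\le\|A\|\le4L\chi+\eta_xL^2\kappa^2\le1/\eta_x$. Suppose $\lambda\le\gamma/4$. The Schur complement of $D-\lambda I$ in (14) is then

$$
(3L\chi-\lambda)I-(1/\lambda-\eta_x)K-G^\top(D-\lambda I)^{-1}G .
$$

This is negative definite, since $1/\lambda-\eta_x\ge3/\gamma$ and $K\succeq L^2I$. That contradicts (14), so $\lambda>\gamma/4$.

In all cases $|1-\eta_x\lambda|\le1-\eta_x\gamma/4$. Thus $\Gamma\le16(\chi^2+\chi\kappa)/c_0$, which proves Theorem 5. ∎
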